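# A short proof of the rate of the accelerated cubic Newton method

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Nesterov's bound $f(x_k)-f(x^*)\le \frac{14L\|x_0-x^*\|^3}{k(k+1)(k+2)}$ for the accelerated cubic Newton method on convex functions with $L$-Lipschitz Hessian. The method, its parameters, the assumptions and the constant are the original ones. The usual argument measures the progress of a step by a fractional power of the gradient norm, and then eliminates this power by the Fenchel–Young inequality. We replace both stages by one application of the law of cosines. The rest is the induction familiar from the fast gradient method.

**Keywords:** convex optimization, Newton's method, cubic regularization, acceleration, rate of convergence.

## 1 Introduction

**Motivation.** On convex functions with Lipschitz Hessian, the cubic Newton method of Nesterov and Polyak [11] has error $O(1/k^2)$ after $k$ steps. Nesterov [8, Theorem 2] proved that a multi-step version, with one cubic step per iteration, has error $O(1/k^3)$.

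The proofs of this theorem known to us follow one route, which is also taken in the textbook [9] and in the higher-order extensions [1, 10, 14]. For a cubic step from $y$ to $T$, one first proves
$$
\langle\nabla f(T),y-T\rangle\ \ge\ c\,\|\nabla f(T)\|^{3/2}. \tag{1.1}
$$
The Fenchel–Young inequality then bounds the loss in an estimate function by another multiple of $\|\nabla f(T)\|^{3/2}$. Finally, one checks that the gain covers the loss.

Other analyses concern other methods. The schemes in [4, 6] use inner iterations or a search, and the scheme in [2], designed for general norms, has different coefficients. Doikov [3] recently gave a short analysis of a method with one linear solve per iteration. That method needs a bound $R\ge\|x_0-x^*\|$ as input, and its guarantee is in terms of $R$.

In this paper we prove the original theorem without estimating the norm of the gradient. Let $\ell$ be the tangent plane of $f$ at the *new* point $T$. We show directly that
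$$
f(T)\ \le\ \ell(z)+\tfrac{2L}{9}\|z-y\|^3\qquad\text{for all } z. \tag{1.2}
$$
A gradient step has the same property, with a square in place of the cube and with the tangent plane at $y$. Given (1.2), the first-order induction of Nesterov [7] (see also Tseng [13]) therefore carries over.

Our use of the law of cosines is borrowed from the analysis of hybrid proximal extragradient methods [12, 6]. The contribution here is the direct proof of (1.2), and the observation that it gives the theorem of [8] with the original constants.

**Contents.** Section 2 proves the standard facts that we need. Section 3 proves (1.2), and Section 4 deduces the theorem. These sections use no outside results. Section 5 compares the argument with the usual one and shows that the constant 14 cannot be reduced below 12.

**Notation.** In [8] the space $E$ is finite-dimensional, with norm $\langle Bh,h\rangle^{1/2}$ for a positive definite self-adjoint operator $B$. We use coordinates that are orthonormal for this norm. Thus, without loss of generality, $E=\mathbb R^n$ with its standard inner product and norm.

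Throughout, $f:E\to\mathbb R$ is convex and twice differentiable, and $L>0$ satisfies
$$
\|\nabla^2f(x)-\nabla^2f(y)\|\le L\|x-y\|,\qquad x,y\in E,
$$
in the operator norm. This constant is called $L_3$ in [8]. The Taylor models of $f$ at $y$ are
$$
\ell_y(x)=f(y)+\langle\nabla f(y),x-y\rangle,\qquad
q_y(x)=\ell_y(x)+\tfrac12\langle\nabla^2f(y)(x-y),x-y\rangle .
$$
By convexity, $\ell_y\le f$.

## 2 Taylor bounds and the cubed norm

Integrating the Lipschitz condition along the segment $[y,x]$, once and then twice, gives
$$
\|\nabla f(x)-\nabla q_y(x)\|\ \le\ \tfrac L2\|x-y\|^2, \tag{2.1}
$$
$$
|f(x)-q_y(x)|\ \le\ \tfrac L6\|x-y\|^3. \tag{2.2}
$$

We also need the uniform convexity of the cubed norm [8, Lemma 4]. We prove it by an identity that is classical in the theory of the $p$-Laplacian [5].

**Lemma 1** *Let $\psi(x)$ be the sum of an affine function and $2L\|x-x_0\|^3$, and let $v$ be its minimizer. Then*
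$$
\psi(x)\ \ge\ \psi(v)+L\|x-v\|^3,\qquad x\in E. \tag{2.3}
$$

**Proof:**
Translate so that $x_0=0$. Since $\nabla\psi(v)=0$, for every $u$ we have
$$
\begin{aligned}
\langle\nabla\psi(u),u-v\rangle&=6L\,\big\langle \|u\|u-\|v\|v,\ u-v\big\rangle\\
&=3L\,(\|u\|+\|v\|)\Big[\|u-v\|^2+(\|u\|-\|v\|)^2\Big]\ \ge\ 3L\|u-v\|^3 .
\end{aligned}
$$
Hence $\frac{d}{dt}\psi(v+t(x-v))\ge 3Lt^2\|x-v\|^3$ for $t>0$. Integrate over $[0,1]$. $\square$

## 3 Tangent plane after a cubic Newton step

For $M>0$, the cubic Newton step [11] is
$$
T_M(y)=\arg\min_{x\in E}\Big[q_y(x)+\tfrac M6\|x-y\|^3\Big].
$$
The function in brackets is strictly convex and coercive, so the step is well defined.

The accelerated method starts with one step with $M=L$. For $T=T_L(y)$ and any $x\in E$, we have the usual estimate from [11]:
$$
f(T)\overset{(2.2)}{\le} q_y(T)+\tfrac L6\|T-y\|^3\le q_y(x)+\tfrac L6\|x-y\|^3\overset{(2.2)}{\le} f(x)+\tfrac L3\|x-y\|^3. \tag{3.1}
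$$
All later steps use $M=2L$.

**Lemma 2** *Let $T=T_{2L}(y)$. Then*
$$
f(T)\ \le\ \ell_T(z)+\tfrac{2L}9\|z-y\|^3,\qquad z\in E. \tag{3.2}
$$

**Proof:**
Let $r=\|T-y\|$, $s=\|z-T\|$ and $d=\|z-y\|$ be the sides of the triangle with vertices $y,T,z$. The optimality condition for $T$ is $\nabla q_y(T)=-Lr(T-y)$. Therefore
$$
\begin{aligned}
f(T)-\ell_T(z)=\langle\nabla f(T),T-z\rangle
&\overset{(2.1)}{\le} Lr\,\langle T-y,z-T\rangle+\tfrac L2r^2s\\
&=\ \tfrac{Lr}2\,\big(d^2-r^2-s^2+rs\big)\\
&\le\ \tfrac{Lr}2\,\big(d^2-\tfrac34r^2\big)\ \le\ \tfrac{2L}9d^3 .
\end{aligned}
$$
The second line is the law of cosines. The gaps in the last two inequalities are $\frac{Lr}{8}(2s-r)^2$ and $\frac L{72}(2d-3r)^2(4d+3r)$. $\square$

## 4 Accelerated scheme

The following is method (4.8) of [8], with its parameters $M=2L$ and $N=12L$ substituted.

> **Accelerated cubic Newton method** (4.1)
>
> **Initialization:** Given $x_0\in E$, put $x_1=T_L(x_0)$ and $\psi_1(x)=f(x_1)+2L\|x-x_0\|^3$.
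>
> **Iteration $k\ge1$:**
>
> 1. Put $v_k=\arg\min_x\psi_k(x)$ and $y_k=\frac k{k+3}x_k+\frac3{k+3}v_k$.
> 2. Put $x_{k+1}=T_{2L}(y_k)$ and $\psi_{k+1}=\psi_k+\frac{(k+1)(k+2)}2\,\ell_{x_{k+1}}$.

Each $\psi_k$ has the form required in Lemma 1. Denote
$$
A_k=\tfrac{k(k+1)(k+2)}6,\qquad a_k=A_{k+1}-A_k=\tfrac{(k+1)(k+2)}2,\qquad \alpha_k=\tfrac{a_k}{A_{k+1}}=\tfrac3{k+3}.
$$
Since $A_{k+1}\le (k+3)^3/6$, we have
$$
\tfrac29A_{k+1}\alpha_k^3\ \le\ 1. \tag{4.2}
$$

Let us prove by induction that
$$
A_kf(x_k)\ \le\ \psi_k(x)\qquad\text{for all } x\in E,\ k\ge1. \tag{4.3}
$$
This is clear for $k=1$, because $A_1=1$. Assume it for some $k$ and fix $x$. Put $\ell=\ell_{x_{k+1}}$ and $z=(1-\alpha_k)x_k+\alpha_kx$, so that $z-y_k=\alpha_k(x-v_k)$. By the induction hypothesis and convexity, $\psi_k(v_k)\ge A_kf(x_k)\ge A_k\ell(x_k)$. Hence
$$
\begin{aligned}
\psi_{k+1}(x)&\overset{(2.3)}{\ge} A_k\ell(x_k)+a_k\ell(x)+L\|x-v_k\|^3\\
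&\overset{(4.2)}{\ge} A_{k+1}\Big[\ell(z)+\tfrac{2L}9\|z-y_k\|^3\Big]\ \overset{(3.2)}{\ge}\ A_{k+1}f(x_{k+1}).
\end{aligned}
$$
This completes the induction.

**Theorem 1** (Nesterov [8, Theorem 2]) *Let $x^*$ be a minimizer of $f$. For every $k\ge1$, the iterates of (4.1) satisfy*
$$
f(x_k)-f(x^*)\ \le\ \frac{14\,L\,\|x_0-x^*\|^3}{k(k+1)(k+2)}. \tag{4.4}
$$

**Proof:**
The tangent planes in $\psi_k$ lie below $f$ and have total weight $A_k-1$. Thus
$$
\begin{aligned}
A_kf(x_k)\overset{(4.3)}{\le}\psi_k(x^*)&\le f(x_1)+(A_k-1)f(x^*)+2L\|x^*-x_0\|^3\\
&\overset{(3.1)}{\le}A_kf(x^*)+\tfrac73L\|x^*-x_0\|^3 .
\end{aligned}
$$
Divide by $A_k$. $\square$

## 5 Discussion

**1.** Every version of the proof uses the Taylor bounds, a form of Lemma 1 and an induction or telescoping sum. We claim no novelty for these parts. Even when Lemma 1 is proved as above, the usual route needs three more steps (the numbers refer to [8]):

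- square the residual bound, and minimize the resulting expression over the step length to reach (1.1) (Lemma 6);
- compute the conjugate of the cubed norm, and use it to minimize a lower bound for $\psi_{k+1}$ (Lemma 2 and Section 4);
- compare the two coefficients of $\|\nabla f(x_{k+1})\|^{3/2}$, which leads to a condition on $A_{k+1}a_k^{-3/2}$ ((4.5)–(4.7)).

Here they are replaced by the single display in the proof of our Lemma 2, together with $(k+1)(k+2)\le(k+3)^2$. No conjugate function or fractional power occurs. The induction runs at an arbitrary point $x$, so it involves no minimization. We never divide by the step length, so a zero step needs no separate treatment.

**2.** Nothing is lost by this shortcut. Minimizing the right-hand side of (3.2) over $z$ gives (1.1) with $c=\sqrt{2/(3L)}$, which is the constant of [8, Lemma 6] for $M=2L$. The two inequalities are thus dual forms of one fact. The saving arises because (3.2) can be proved directly and is already the form that the induction needs.

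**3.** No proof can replace 14 in (4.4) by a constant smaller than 12. To see this, take $E=\mathbb R$, $L=1$ and $x_0=0$, and first run (4.1) on the linear function $-6x$. Then $x_1=\sqrt{12}$, $v_k=\sqrt{A_k-1}$ and $x_{k+1}=y_k+\sqrt6$. Consequently,
$$
A_{k+1}x_{k+1}-A_kx_k=a_kv_k+\sqrt6\,A_{k+1}\le\tfrac23\big(A_{k+1}^{3/2}-A_k^{3/2}\big)+\sqrt6\,A_{k+1},
$$
and summation gives $x_k\le\frac23\sqrt{A_k}+4k$.

Now fix $K$ so large that $b=\sqrt{A_K}\ge12K$, and let
$$
f(x)=-6x+\tfrac16\max\{x-b,0\}^3 .
$$
This function is convex, $f''$ is $1$-Lipschitz, and $x^*=b+\sqrt{12}$. The points $x_0,\dots,x_K$ and $y_1,\dots,y_{K-1}$ above lie in $(-\infty,b]$, so the method generates the same points for $f$. Hence $f(x_K)-f(x^*)\ge f(x_K)-f(b)\ge2b-24K$, and
$$
\frac{K(K+1)(K+2)\,\big(f(x_K)-f(x^*)\big)}{|x_0-x^*|^3}\ \ge\ \frac{6b^2(2b-24K)}{(b+\sqrt{12})^3}\ \longrightarrow\ 12\qquad(K\to\infty).
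$$
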